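# Optimal Scan Length Exponents for Causal Inference with Preprocessed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes such as functional connectivity are computed from $T$ repeated measurements on each of $n$ subjects, after an unknown subject-specific artifact has been regressed out. Wang, Nabi and Risk (2026) give root-$n$ inference for mediation effects on such outcomes when the artifact is learned at a rate $T^{-\alpha_0}$ with $\sqrt n\,T^{-2\alpha_0}\to0$. For an $s$-Hölder artifact in $p$ nuisance variables, this requires $T\gg n^{1/2+p/(4s)}$. We construct a derived outcome from local contrasts that remains valid under their condition. For Hölder artifacts it lowers the exponent to $\max\{1/2,p/(4s)\}$, even if every fitted learner is inconsistent. One refinement reaches $p/(4s)$ when the nuisance density is bounded below. Another reaches $p/\{4s+4\min(s,1)\}$ when the residual covariance does not depend on the nuisance variables. In each case the estimator has the influence function it would have if the outcomes were observed. Lower bounds show that none of these exponents can be reduced, for any $s>0$ and $p\ge1$.

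## 1. Introduction

Many biomedical outcomes are summaries of a series recorded within each subject. In resting-state fMRI, functional connectivity is the correlation between two regional signals after the effect of head motion has been removed. That effect is nonlinear, differs between subjects, and must be handled with a single scan. Random errors in the resulting correlations average out across subjects, but systematic errors do not. The scan length therefore limits the cohort size for which the usual confidence intervals are valid.

Qiu, Sun and Zhou (2023) introduced causal inference for derived outcomes. Du et al. (2025) added doubly robust estimation, and Song, Eloyan and Lee (2026) treated effective connectivity. Wang, Nabi and Risk (2026), abbreviated WNR below, brought the preprocessing step into the theory. Their Theorem 2 gives an asymptotically linear estimator for cross-product outcomes when the processing function is estimated at rate $T^{-\alpha_0}$, with $\alpha_0\le1/2$ and $\sqrt n\,T^{-2\alpha_0}\to0$. No learner attains $\alpha_0>s/(2s+p)$ uniformly over a Hölder ball (Stone, 1982), so there the theorem needs $T\gg n^{1/2+p/(4s)}$. WNR also note that their estimator is not robust at the intra-subject level, and they suggest multiply robust derived outcomes as future work.

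Variance estimation from one regression sample supplies several of our tools. Polynomial-annihilating differences are classical on grids (Munk et al., 2005). Under constant variance, close pairs of random design points do better (Robins et al., 2008; Shen et al., 2020). Aronow and Lopatto (2026) and Dobriban et al. (2026) corrected close pairs by local polynomials, for design densities bounded above and below. The former also determined the minimax exponent. These risks are never smaller than order $T^{-1/2}$. Our problem instead requires bias $o(n^{-1/2})$ for a nonlinear function of the covariance, with $n$ possibly much larger than $T$. Higher-order corrections reduce such bias when the unit-specific parameter is finite-dimensional (Bonhomme et al., 2026). Here it is an unknown function.

We determine the exponent $\tau^*$ at which root-$n$ inference becomes possible. It is possible if $T\ge n^{\tau}$ for some $\tau>\tau^*$, and impossible if $T\le n^\tau$ for some $\tau<\tau^*$.

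| Intra-subject condition | Exponent required by WNR | Optimal exponent $\tau^*$ |
|---|---|---|
| A learner has rate $T^{-\alpha_0}$ | $1/(4\alpha_0)$ | $1/(4\alpha_0)$ |
| $s$-Hölder artifact | $1/2+p/(4s)$ | $\max\{1/2,\ p/(4s)\}$ |
| $s$-Hölder, nuisance density bounded below | $1/2+p/(4s)$ | $p/(4s)$ |
| $s$-Hölder, constant residual covariance | $1/2+p/(4s)$ | $p/\{4s+4\min(s,1)\}$ |

For six motion parameters and $s=4$, the exponent $7/8$ falls to $1/2$, $3/8$ and $3/10$. A single derived outcome attains the first two rows without knowing which applies. This gives the intra-subject robustness that WNR left open.

Section 2 sets out the model. Section 3 constructs the derived outcomes and gives the asymptotic expansion. Section 4 states the lower bounds, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2. Causal Inference with Subject-specific Artifacts

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L_2$ norm over subjects, and $\mathbb P_n$ for the sample average. Fix $s>0$, $p\ge1$ and $L\ge100$. Put $\ell=\lceil s\rceil-1$ and $\kappa=\min(s,1)$. The ball $\mathcal H^s$ consists of functions on $[0,1]^p$ whose derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

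We treat one pair of regions. The constants $c,C>0$ do not depend on $n$, $T$, the subject or the pair, so the number of regions may grow freely.

### 2.1 The Hierarchical Model

Subjects are independent and identically distributed. Each has confounders $W$, a binary treatment $A$, a mediator $M$ and a latent factor $U$. Given these, the measurements $(H_t,X_t)\in[0,1]^p\times\mathbb R^2$, $t=1,\dots,T$, are independent with a common law determined by $U$. Temporal dependence is treated in Corollary 3. Write

$$X_t=f(H_t)+\eta_t,\qquad E(\eta_t\mid H_t,U)=0,$$

and let $\nu$ be the law of $H_t$ given $U$. Define

$$\Sigma(x)=E(\eta_t\eta_t^\top\mid H_t=x,U),\qquad \bar\Sigma=\int\Sigma(x)\,d\nu(x),\qquad Y=g(\bar\Sigma).$$

The objects $f=(f_1,f_2)$, $\nu$ and $\Sigma(\cdot)$ all vary with the subject. Functional connectivity corresponds to $g(\Sigma)=\operatorname{atanh}\{\Sigma_{12}/(\Sigma_{11}\Sigma_{22})^{1/2}\}$.

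### 2.2 Assumptions and Identification

Fix $a,a'\in\{0,1\}$. The target is

$$\psi=E\{\xi(W)\},\qquad \xi(W)=E\{b(M,W)\mid A=a',W\},\qquad b(M,W)=E(Y\mid A=a,M,W).$$

Under the causal Assumptions 1–4 of WNR, $\psi=E\{Y(a,M(a'))\}$. Direct, indirect and total effects are differences of such quantities.

**Assumption 1** (Regularity). Almost surely, $E(|\eta_t|^4\mid H_t,U)\le L$, and $\bar\Sigma$ belongs to the set $\mathcal K$ of symmetric matrices with eigenvalues in $[1/L,L]$. The function $g$ is infinitely differentiable on the positive definite matrices.

Let a fixed number of arbitrary learners be trained on the first half of a subject's series. Let $\mathcal L$ be the span of their fits for the two regions.

**Definition 1** (Intra-subject models). Each model imposes Assumption 1 and the following condition, almost surely and for $v=1,2$.

- $\mathcal P_0$: $E\{\inf_{P\in\mathcal L}\int(f_v-P)^2d\nu\mid U\}\le LT^{-2\alpha_0}$, where $0<\alpha_0\le1/2$.
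- $\mathcal P_1$: $f_v\in\mathcal H^s$.
- $\mathcal P_2$: $f_v\in\mathcal H^s$, and $\nu$ has a density bounded below by $1/L$.
- $\mathcal P_3$: $f_v\in\mathcal H^s$, and $\Sigma(x)=\bar\Sigma$ for $\nu$-almost every $x$.

The condition in $\mathcal P_0$ holds if any one learner has the rate in Assumption 7 of WNR. Only $\mathcal P_2$ places a direct restriction on $\nu$. We attach to the models the exponents

$$r_0=2\alpha_0,\qquad r_1=\min(2s/p,1),\qquad r_2=2s/p,\qquad r_3=2(s+\kappa)/p,$$

and the rates

$$\rho_0(T)=T^{-r_0},\quad \rho_1(T)=T^{-r_1}(\log T)^{1\{2s=p\}},\quad \rho_2(T)=(T/\log T)^{-r_2},\quad \rho_3(T)=(T/m)^{-r_3}.$$

Here $m\le\sqrt T$ is an integer chosen by the analyst that diverges, however slowly. The last column of the table in Section 1 is $1/(2r_k)$.

## 3. Multiply Robust Derived Outcomes

Consider $N$ time points. Let $X$ and $F$ be the $N\times2$ matrices with rows $X_t^\top$ and $f(H_t)^\top$. If a symmetric matrix $B$ is determined by $H=(H_1,\dots,H_N)$, then $S=X^\top BX/N$ satisfies

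$$E(S\mid H,U)=\frac1N\sum_tB_{tt}\Sigma(H_t)+\frac1NF^\top BF.\tag{1}$$

We therefore want $B$ to have a nearly unit diagonal and to nearly annihilate $F$. The next construction achieves both for every configuration of points.

Let $\mathcal V$ be spanned by $d$ functions, including the monomials of degree at most $\ell$. A *contrast on a cube* $Q$ is a vector $w$ supported on $\{t:H_t\in Q\}$ with $\sum_tw_tP(H_t)=0$ for all $P\in\mathcal V$.

**Definition 2** (Contrast matrix). Give each time point a budget $c_t=1$. A *pass at level $j$* visits every dyadic cube of side $2^{-j}$. It repeats the following steps while the cube holds more than $d$ points with positive budget.

1. Take a nonzero contrast $w$ supported on $d+1$ such points, scaled so that the maximum of $w_t^2/c_t$ over them is one.
2. Record $w$, and replace each $c_t$ by $c_t-w_t^2$.

Run passes at levels $j_*,j_*-1,\dots,0$, where $j_*=\lceil p^{-1}\log_2N\rceil$. Set $B=\sum ww^\top$, summing over the recorded contrasts.

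Each step exhausts at least one budget. The construction thus solves at most $N$ linear systems of fixed size.

**Lemma 1.** For every $H$, we have $0\preceq B\preceq(d+1)I$ and $B_{tt}\le1$, with $B_{tt}=1$ for all but at most $d$ indices. For a scalar function $f$, write $\mathbf f=(f(H_t))_t$. Then

$$\mathbf f^\top B\mathbf f\le(d+1)\inf_{P\in\mathcal V}\sum_t(f-P)^2(H_t).$$

If $f\in\mathcal H^s$, then also $\mathbf f^\top B\mathbf f\le CN\rho_1(N)$.

Let $\bar g$ be a smooth, compactly supported function equal to $g$ on $\mathcal K$. Compute $S$ on the second half of the series, with $\mathcal V$ spanned by $\mathcal L$ and the polynomials. Our derived outcome for both $\mathcal P_0$ and $\mathcal P_1$ is

$$\hat Y^{(0)}=\hat Y^{(1)}=\bar g(S).$$

Two sources of bias of order $1/T$ remain: the last $d$ budgets and the curvature of $g$. In $\mathcal P_2$ and $\mathcal P_3$ both can be removed. For these models, $\mathcal V$ contains only the polynomials.

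**The statistic $S^{(2)}$.** Fix an integer $m_0$ with the following property. Whenever a subset $E$ of a cube $Q$ meets each of its $m_0^p$ congruent subcubes, $\sup_Q|P|\le2\sup_E|P|$ for all $P\in\mathcal V$. Such an $m_0$ exists because $\sup|\nabla P|\le C\sup|P|$ on the unit cube.

Run a single pass, at the largest level $j$ with $2^{jp}\le N/(C_1\log N)$, where $C_1=8Lm_0^p(r_2+1)$. Suppose that every subcube of every level-$j$ cube holds at least three points. For each $t$ with $c_t>0$, choose contrasts $w,w'$ on its cube with $w_t=w'_t=1$, with $\ell_1$ norms at most 3, and with supports meeting only at $t$. Add $c_t(ww'^\top+w'w^\top)/2$ to $B$. If some subcube holds fewer than three points, add nothing. Set $S^{(2)}=X^\top BX/N$. Multiplying two residuals built from separate observations follows Newey and Robins (2018).

**The statistic $S^{(3)}$.** Form $m$ disjoint groups of $\lfloor N/m\rfloor$ points. In each group choose, measurably, a unit vector $w$ supported on the group that minimizes

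$$\Lambda(w)=\sup_{f\in\mathcal H^s}\Big|\sum_tw_tf(H_t)\Big|.$$

Let $S^{(3)}$ be the average of the $m$ matrices $X^\top ww^\top X$. Dobriban et al. (2026) use this criterion within small cells.

**Lemma 2.** For $k=2,3$, under $\mathcal P_k$,

$$|E(S^{(k)}\mid U)-\bar\Sigma|\le C\rho_k(N),\qquad E(|S^{(k)}-\bar\Sigma|^2\mid U)\le C\{N^{-1}+m^{-1}+\rho_k(N)\}.$$

To remove the curvature bias, we use the sample-split Taylor estimator of Koltchinskii and Li (2023). Put $K=\lceil2r_3/r_1\rceil$, and split the series into $3K+1$ blocks of length $N=\lfloor T/(3K+1)\rfloor$. On $2K+1$ blocks, compute $S$ from Definition 2. Take the entrywise median and project it onto $\mathcal K$, obtaining $S_0$. On the other blocks, compute copies $S_1,\dots,S_K$ of $S^{(k)}$. For $k=2,3$, set

$$\hat Y^{(k)}=g(S_0)+\sum_{j=1}^K\frac1{j!}\,\nabla^jg(S_0)[S_1-S_0,\dots,S_j-S_0].$$

**Lemma 3.** For $k=0,1,2,3$, under $\mathcal P_k$, almost surely,

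$$|E(\hat Y^{(k)}\mid U)-Y|\le C\rho_k(T),\qquad E\{(\hat Y^{(k)}-Y)^2\mid U\}\le\epsilon_T,$$

where $\epsilon_T\to0$ is deterministic and uniform over the model.

At the inter-subject level we keep the augmented inverse probability weighted estimator of Tchetgen Tchetgen and Shpitser (2012), in the form used by WNR. Let $\pi$ denote conditional probabilities of treatment, and put

$$\omega_1=\frac{1\{A=a\}\,\pi(a'\mid M,W)}{\pi(a\mid M,W)\,\pi(a'\mid W)},\qquad \omega_2=\frac{1\{A=a'\}}{\pi(a'\mid W)},$$

$$D(y)=\omega_1(y-b)+\omega_2(b-\xi)+\xi.$$

Estimate $\pi$, $b$ and $\xi$ by cross-fitting over a fixed number of balanced folds of subjects. Set $\hat\psi=\mathbb P_n\hat D(\hat Y^{(k)})$.

**Assumption 2** (Inter-subject rates). The functions $\omega_1,\omega_2,b,\xi$ and their estimates are uniformly bounded. The estimates are $L_2$-consistent in probability, and

$$(\|\hat\omega_1-\omega_1\|+\|\hat\omega_2-\omega_2\|)\,\|\hat b-b\|+\|\hat\omega_2-\omega_2\|\,\|\hat\xi-\xi\|=o_P(n^{-1/2}).$$

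These are the three products in the remainder term of WNR. By Lemma 3, defining $b$ and $\xi$ through $\hat Y^{(k)}$, as they do, changes them by only $O\{\rho_k(T)\}$.

**Theorem 1** (Asymptotic expansion). Fix $k\in\{0,1,2,3\}$. Let $n,T\to\infty$ along any sequence of laws in $\mathcal P_k$ for which Assumption 2 holds. If $\sqrt n\,\rho_k(T)\to0$, then

$$\hat\psi-\psi=\mathbb P_n\phi+o_P(n^{-1/2}),\qquad \phi=D(Y)-\psi.$$

The function $\phi$ is the efficient influence function for the problem in which $Y$ is observed. For $k=3$, a suitable $m$ exists whenever $\sqrt n\,T^{-r_3}\to0$.

**Corollary 1** (Intra-subject multiple robustness). Under Assumptions 1 and 2, the estimator based on $\bar g(S)$ has the expansion in Theorem 1 if either of the following holds.

1. Some learner has rate $T^{-\alpha_0}$ in the sense of $\mathcal P_0$, and $\sqrt n\,T^{-2\alpha_0}\to0$.
2. Almost surely $f_1,f_2\in\mathcal H^s$, and $\sqrt n\,\rho_1(T)\to0$.

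This is robustness across several candidate models, in the sense of Han and Wang (2013). The second condition asks nothing of the learners.

**Corollary 2** (Asymptotic normality). Under the conditions of Theorem 1, suppose that $E\phi^2\ge c$. Put $\hat\sigma^2=\mathbb P_n\{\hat D(\hat Y^{(k)})-\hat\psi\}^2$. Then $\sqrt n(\hat\psi-\psi)/\hat\sigma\to N(0,1)$ in distribution.

**Corollary 3** (Temporal dependence). Suppose instead that each series is conditionally stationary, with $\beta$-mixing coefficient at most $Le^{-j/L}$ at lag $j$. Keep every $\lceil2L\log(nT)\rceil$th measurement. Then Theorem 1 and Corollaries 1 and 2 hold with $T$ replaced by the retained length. Here the condition in $\mathcal P_0$ refers to learners trained on independent draws.

## 4. Necessary Scan Length

The next result covers all estimators, including those that pool raw measurements across subjects.

**Theorem 2** (Lower bound). Let $g$ be the Fisher-transformed correlation, and fix $k\in\{0,1,2,3\}$. Suppose that $T\le n^\tau$ with $0<\tau<1/(2r_k)$. Then there is $\delta_0>0$ such that

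$$\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P_k}P\big(|\tilde\psi-\psi|>n^{-1/2+\delta_0}\big)\ge\frac12.$$

The same holds for the natural direct effect. Both statements remain true when treatment is randomized with known probability and $(M,W)$ is independent of all other variables.

Thus the obstruction comes from preprocessing alone. For $k=0$, the exponent of WNR is optimal when only a learning rate is known, in line with the structure-agnostic bounds of Balakrishnan, Kennedy and Wasserman (2023). For $k=1$ and $2s>p$, the barrier at $\sqrt n$ comes from nuisance values that are too rare to recur within a scan.

## 5. Discussion

Theorems 1 and 2 identify the optimal scan length exponent in four models. The gain over WNR arises because a derived outcome needs very small bias, while its variance may vanish arbitrarily slowly. An accurate estimate of the artifact is not needed.

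Several limitations remain. The lower bounds determine exponents and leave subpolynomial factors open. The statistics $S^{(2)}$ and $S^{(3)}$ use known smoothness and heavy sample splitting, and we have not studied their finite-sample behavior. Temporal dependence costs a logarithmic factor. Like the expansion of WNR, Theorem 1 is componentwise, and we do not treat simultaneous inference over many pairs of regions.

# Supplement

## A. Derivations and Proofs

In Sections A.1 and A.2, all probabilities are conditional on $U$.

### A.1 Local contrasts

**Proof of Lemma 1.** Budgets remain in $[0,1]$, and $B_{tt}=1-c_t$. At most $d$ budgets are positive after level 0. Each recorded $w$ has at most $d+1$ nonzero entries, so for any vector $z$,

$$z^\top Bz=\sum_w(w^\top z)^2\le(d+1)\sum_w\sum_tw_t^2z_t^2\le(d+1)|z|^2.$$

Since $B$ annihilates $\mathcal V$, this also gives the first bound on $\mathbf f^\top B\mathbf f$.

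Let $f\in\mathcal H^s$. A contrast recorded at level $j$ has $\ell_1$ norm at most $d+1$ and annihilates the Taylor polynomial of $f$ on its cube. Hence $|w^\top\mathbf f|\le C2^{-js}$.

Level $j_*$ records at most $N\le2^{j_*p}$ contrasts. A level $j<j_*$ begins with at most $d2^{(j+1)p}$ positive budgets, and so records at most that many contrasts. Therefore

$$\mathbf f^\top B\mathbf f\le C\sum_{j=0}^{j_*}2^{j(p-2s)}\le CN\rho_1(N).\qquad\square$$

We will use the following variance bound, valid when $B$ has bounded operator norm:

$$E\{|S-E(S\mid H)|^2\mid H\}\le C/N+C|BF|^2/N^2.\tag{2}$$

Indeed, the noise variables are conditionally independent and centered, with bounded fourth moments. The part of $X^\top BX$ that is quadratic in the noise has variance at most $C|B|^2\le CN$. The linear part has variance at most $C|BF|^2$.

**Proof of Lemma 2 for $k=2$.** There are at most $CN$ subcubes, each with expected count at least $8(r_2+1)\log N$. By Chernoff's inequality, all hold at least three points, except with probability at most $CN^{-r_2}$.

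On this event the required contrasts exist. Given $t$, take two disjoint index sets that avoid $t$, each with one point in every subcube of the cube containing $H_t$. For either set $I$, we have $|P(H_t)|\le2\max_{i\in I}|P(H_i)|$ for all $P\in\mathcal V$. By the Hahn–Banach theorem, evaluation at $H_t$ is a combination of evaluations on $I$ with coefficients of $\ell_1$ norm at most 2. This gives $w$ and $w'$.

The additions make every diagonal entry equal to one. There are at most $d$ additions per cube, so the operator norm stays bounded. Taylor's theorem gives $|F^\top BF|\le CN2^{-2js}\le CN\rho_2(N)$.

Off the event, the last two bounds still hold, and the diagonal lies in $[0,1]$. Both claims now follow from (1), (2) and $E|N^{-1}\sum_t\Sigma(H_t)-\bar\Sigma|^2\le C/N$. $\square$

For $k=3$, we extend the corrected close pairs of Aronow and Lopatto (2026) and Dobriban et al. (2026) to an arbitrary $\nu$. We use the following result (Yomdin and Comte, 2004, Chapter 5; Zhang and Kileel, 2023, Theorem 2.6 and Lemma 2.15(b)).

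*Covering bound.* Let $\Psi:\mathbb R^p\to\mathbb R^q$ be a polynomial map, and let $0<u\le1$. The part of its image in a ball centered at the origin can be covered by $Cu^{-p}$ sets of diameter at most $u$. The constant depends only on $p$, $q$, the degree and the radius, and not on the coefficients.

**Proof of Lemma 2 for $k=3$.** Let $\Lambda_N\le L$ be the minimum of $\Lambda$ over unit vectors on $N$ independent points. We first show that

$$P(\Lambda_N\le CN^{-r_3/2})\ge c\quad\text{for all }N\ge1.\tag{3}$$

We may assume $N\ge4d+4$. Partition $[0,1]^p$ into cubes of side $h$, where $1/h=\lfloor\{N/(4d+4)\}^{1/p}\rfloor$, and condition on the cube containing each point. Within the cubes, form as many disjoint tuples of $2d+2$ points as possible. At most $(2d+1)h^{-p}\le N/2$ points are left over. There are thus at least $N/(4d+4)$ independent tuples, each with independent and identically distributed members.

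Rescale one tuple to the unit cube and call it $(x_1,\dots,x_{2d},x,x')$. Let $\Phi$ be the vector of the $d$ monomials, and let $\Gamma$ have columns $\Phi(x_1),\dots,\Phi(x_{2d})$. With $\Gamma^+$ the pseudoinverse, define

$$\beta(y)=\Gamma^+\Phi(y),\qquad \mathcal E=\{y\in[0,1]^p:\Gamma\beta(y)=\Phi(y),\ |\beta(y)|\le\sqrt d\}.$$

Among $\Phi(x_1),\dots,\Phi(x_{2d}),\Phi(x)$, choose a basis of their span with maximal volume. By Cramer's rule, each of the remaining vectors is a combination of this basis with coefficients in $[-1,1]$. At least $d+1$ vectors remain, so exchangeability gives $P(x\in\mathcal E)\ge1/2$.

Apply the covering bound to $y\mapsto(y,\beta(y))$. It partitions $\mathcal E$ into at most $Cu^{-p}$ pieces, on each of which $y$ and $\beta(y)$ vary by at most $u$. By Cauchy–Schwarz given $\Gamma$, followed by Jensen's inequality,

$$P\{x,x'\in\mathcal E,\ |x-x'|\le u,\ |\beta(x)-\beta(x')|\le u\}\ge cu^p.$$

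On this event, give weights $1$ and $-1$ to $x$ and $x'$, and weights $\beta(x')-\beta(x)$ to the other points. This vector has norm at least $\sqrt2$ and annihilates the polynomials.

In the rescaled coordinates, the Taylor remainder of any $f\in\mathcal H^s$ is bounded by $Ch^s$ and is $\kappa$-Hölder with constant $Ch^s$. Hence $\Lambda_N\le Ch^su^\kappa$ on the event. Take $u=N^{-1/p}$. At least one tuple then succeeds with probability bounded below, which proves (3).

For $1\le j\le N$, apply (3) to $j$ disjoint subsamples of size $\lfloor N/j\rfloor$. This gives

$$P\{\Lambda_N>C(2j/N)^{r_3/2}\}\le(1-c)^j.$$

Summing these tails and using $\Lambda_N\le L$ yields $E\Lambda_N^2\le CN^{-r_3}$.

Under $\mathcal P_3$, each selected unit vector satisfies

$$E(X^\top ww^\top X\mid H)=\bar\Sigma+F^\top ww^\top F,\qquad |F^\top w|^2\le2\Lambda(w)^2.$$

The bias is therefore at most $C(N/m)^{-r_3}$. Also $E|X^\top w|^4\le C$, so the average over $m$ independent groups has variance at most $C/m$. $\square$

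### A.2 Bias of the derived outcomes

**Proof of Lemma 3.** First let $k\in\{0,1\}$, and include the training half in the conditioning on $H$. Put

$$\tilde S=E(S\mid H),\qquad \Sigma_N=N^{-1}\sum_t\Sigma(H_t),\qquad e=N^{-1}\operatorname{tr}(F^\top BF).$$

By Lemma 1, $|BF|^2\le(d+1)Ne$. Then (1) and (2) give

$$E|S-\tilde S|^2\le C(1+Ee)/N,\qquad |\tilde S-\Sigma_N|\le e+C/N,\qquad E|\Sigma_N-\bar\Sigma|^2\le C/N.$$

Decompose $\bar g(S)-Y$ along the chain $S,\tilde S,\Sigma_N,\bar\Sigma$. The first increment is conditionally centered and the last is centered, so their linear Taylor terms have mean zero. For the middle increment, use that $\bar g$ is bounded and Lipschitz. Both the absolute bias and the mean squared error are then at most $C(N^{-1}+Ee)$.

Under $\mathcal P_0$, the first bound in Lemma 1 and the independence of the two halves give $Ee\le C\rho_0(T)$. Under $\mathcal P_1$, the second bound gives $e\le C\rho_1(T)$. Since $r_0,r_1\le1$, the claims follow.

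Now let $k\in\{2,3\}$. The same three inequalities show that each pilot statistic has mean squared error at most $CN^{-r_1}$. An entry of the median has error above $x$ only if at least $K+1$ independent pilots do. Projection onto $\mathcal K$ does not increase the distance to $\bar\Sigma$. Thus

$$P(|S_0-\bar\Sigma|>x)\le C(N^{-r_1}x^{-2})^{K+1},$$

and integration gives

$$E|S_0-\bar\Sigma|^{K+1}\le CN^{-(K+1)r_1/2}\le CN^{-r_3}.$$

Let $g_K$ be the Taylor polynomial of $g$ at $S_0$ of degree $K$. Independence of the blocks gives $E(\hat Y^{(k)}\mid S_0)=g_K(ES_1)$. The derivatives of $g$ are bounded on the compact convex set $\mathcal K$, so

$$|g_K(ES_1)-g(\bar\Sigma)|\le C|ES_1-\bar\Sigma|+C|S_0-\bar\Sigma|^{K+1}.$$

Lemma 2 now gives the bias bound. Given $S_0$, the factors $S_j-S_0$ are independent with bounded second moments. Hence

$$E(\hat Y^{(k)}-Y)^2\le CE|S_0-\bar\Sigma|^2+CE|S_1-\bar\Sigma|^2,$$

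which tends to zero uniformly. $\square$

### A.3 Asymptotic expansion and normality

**Proof of Theorem 1 and Corollary 1.** Fix a fold and condition on the other folds. We have

$$E(\omega_1\mid M,W)=E(\omega_2\mid M,W),\qquad E(\omega_2\mid W)=1,$$

and $E\{\hat\omega_1(Y-b)\}=E\{\hat\omega_2(b-\xi)\}=0$. Writing $\hat Y=\hat Y^{(k)}$, these identities give

$$\begin{aligned}E\{\hat D(\hat Y)-D(Y)\}={}&E\{\hat\omega_1(\hat Y-Y)\}+E\{(\hat\omega_1-\omega_1)(b-\hat b)\}\\&-E\{(\hat\omega_2-\omega_2)(b-\hat b)\}+E\{(\hat\omega_2-\omega_2)(\xi-\hat\xi)\}.\end{aligned}$$

The series is independent of $(A,M,W)$ given $U$, so the first term is $O\{\rho_k(T)\}$ by Lemma 3. The other terms are $o_P(n^{-1/2})$ by Assumption 2.

Lemma 3 and Assumption 2 also give $\|\hat D(\hat Y)-D(Y)\|=o_P(1)$. By Chebyshev's inequality, the fold average of $\hat D(\hat Y)-D(Y)$ is $o_P(n^{-1/2})$. Summing over folds proves the theorem. Corollary 1 follows because $\hat Y^{(0)}=\hat Y^{(1)}$. $\square$

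**Proof of Corollary 2.** The variables $\phi$ are uniformly bounded. Hence the Lindeberg theorem applies, and $\mathbb P_n\phi^2-E\phi^2=o_P(1)$. The preceding proof and Markov's inequality give $\mathbb P_n\{\hat D(\hat Y)-D(Y)\}^2=o_P(1)$. Thus $\hat\sigma^2-E\phi^2=o_P(1)$. $\square$

**Proof of Corollary 3.** Let $j$ be the gap between retained measurements, and apply the definition of $\beta$-mixing to each of them in turn. The joint law of all retained measurements and subject-level variables is within total variation $nTLe^{-j/L}\le L/(nT)$ of the conditionally independent model. All statements in probability and in distribution therefore transfer. $\square$

### A.4 Lower bounds

Write $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For $\mathcal P_3$ we use the three-point law

$$q(\pm1\mid f,v)=(v+f^2\pm f)/2,\qquad q(0\mid f,v)=1-v-f^2.$$

It has mean $f$ and variance $v$. Its probabilities are at least $3/16$ when $|f|\le1/8$ and $1/2\le v\le5/8$. For a fair sign $\varsigma$ and any real $t$,

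$$E\,q(z\mid f+\varsigma t,v)=q(z\mid f,v+t^2).\tag{4}$$

The next lemma follows the strategy of Aronow and Lopatto (2026), who combine this response law with truncated cardinal polynomials and a random design density. We give a self-contained version for a fixed number of points.

**Lemma 4.** Fix an integer $R\ge2$ and $0<\epsilon<1/2$. There are $c,C>0$ with the following property. Let $\Omega\ge1$, $0<\theta\le c$ and $0<\Delta\le c\theta^2\Omega^{-1-\epsilon}$. Then there are priors $\Pi_0,\Pi_1$ on pairs consisting of a density on $[0,1]^p$ and a polynomial $P$ of degree below $R$ with coefficients in $[-1,1]$, such that

$$\mathsf h^2(Q_0,Q_1)\le C\Delta^2\Omega^{-(1-\epsilon)p/2}.$$

Here $Q_j$ is the $\Pi_j$-mixture law of $R$ independent pairs $(x_i,z_i)$, with $x_i$ drawn from the density and $z_i$ from $q(\cdot\mid\theta P(x_i),1/2+j\Delta)$.

**Proof.** For a function of $x=(x_1,\dots,x_R)\in[0,1]^{pR}$, let $\|\cdot\|_*$ be the infimum of the total variation of complex measures $\sigma$ that represent it as $\int e^{\mathrm i\langle u,x\rangle}\sigma(du)$. This norm is submultiplicative. It is finite on the coordinate functions, which are restrictions of Schwartz functions.

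*Step 1: cardinal polynomials.* Let $\mathcal D=\{t\in(0,\infty)^{R-1}:\prod_j\max(1,t_j)\le\Omega\}$. Define a polynomial in $y$ by

$$\Gamma_i^x(y)=\int_{\mathcal D}\prod_{j\ne i}\langle y-x_j,x_i-x_j\rangle\,e^{-t_j|x_i-x_j|^2}\,dt.$$

It vanishes at $x_j$ for $j\ne i$. For distinct points, its value at $x_i$ is

$$\chi_i(x)=\Pr\Big\{\prod_{j\ne i}\max(1,E_j/|x_i-x_j|^2)\le\Omega\Big\},$$

where the $E_j$ are independent standard exponentials. Apply Markov's inequality with power $(1-\epsilon)p/2$. Since $|x_i-x_j|^{-(1-\epsilon)p}$ is integrable in $x_j$, uniformly in $x_i$,

$$\int(1-\chi_i)\,dx\le C\Omega^{-(1-\epsilon)p/2}.\tag{5}$$

By scaling, each coordinate of $(x_i-x_j)e^{-t|x_i-x_j|^2}$ has $\|\cdot\|_*$ norm at most $Ct^{-1/2}$. Each coefficient of $\Gamma_i^x$ therefore has norm at most

$$C\int_{\mathcal D}\prod_jt_j^{-1/2}dt\le C\Omega^{(1+\epsilon)/2}\Big\{\int_0^\infty t^{-1/2}\max(1,t)^{-(1+\epsilon)/2}dt\Big\}^{R-1}\le C\Omega^{(1+\epsilon)/2}.$$

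*Step 2: target moments.* Let $G$ be the uniform law on the coefficients of $P$. Let $e_0=1,e_1,\dots$ be a $G$-orthonormal basis of the polynomials of degree at most $2R$ in these coefficients. With $P\sim G$ and independent fair signs $\varsigma_i$, put

$$P^x=P+\theta^{-1}\sqrt\Delta\sum_i\varsigma_i\Gamma_i^x,\qquad c_l(x)=E\,e_l(P^x).$$

For $l\ge1$, the function $c_l$ is real and symmetric in the points. It is a polynomial without constant term in the coefficients of the $\theta^{-1}\sqrt\Delta\,\Gamma_i^x$. Hence $\|c_l\|_*\le C\delta$, where

$$\delta=\theta^{-1}\sqrt\Delta\,\Omega^{(1+\epsilon)/2}\le\sqrt c.$$

Choose representing measures $\sigma_l$, and a probability measure $\sigma$ with $|\sigma_l|\le C\delta\sigma$ for all $l\ge1$.

*Step 3: the random density.* For $u\in\mathbb R^{pR}$ and independent uniform phases $\gamma_j$, let

$$\lambda(y)=1+\frac1{2R}\sum_{j=1}^R\cos(\langle u_j,y\rangle+\gamma_j)\in[1/2,3/2],\qquad \lambda^\otimes(x)=\prod_i\lambda(x_i).$$

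Expanding the cosines into exponentials gives

$$E_\gamma\{\lambda^\otimes(x)e^{-\mathrm i\sum_j\gamma_j}\}=(4R)^{-R}\sum_{\varpi}e^{\mathrm i\sum_j\langle u_j,x_{\varpi(j)}\rangle},\tag{6}$$

where $\varpi$ ranges over permutations. The same expansion gives $E_\gamma\lambda^\otimes(x)=\int e^{\mathrm i\langle u',x\rangle}\mathsf K(u,du')$ for a nonnegative kernel $\mathsf K$. Its mass $m_1=E_\gamma\lambda^\otimes(0)\le(3/2)^R$ does not depend on $u$.

The linear map $\mathcal T\mathsf m=m_1^{-1}(\mathsf m\mathsf K)*\sigma$ preserves probability measures. Starting from the point mass $\mathsf m_0$ at zero, define

$$\mathsf m=\sum_{j\ge0}2^{-j-1}\mathcal T^j\mathsf m_0.$$

Then $\mathcal T\mathsf m\le2\mathsf m$. Draw $u\sim\mathsf m$, and put $\bar\lambda(x)=E_{u,\gamma}\lambda^\otimes(x)$.

The product $\bar\lambda c_l$ is represented by $(\mathsf m\mathsf K)*\sigma_l$, whose variation measure is at most $C\delta\,\mathsf m$. This measure therefore has a density $\mathsf d_l$ with respect to $\mathsf m$, with $|\mathsf d_l|\le C\delta$. Set

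$$\zeta_l(u,\gamma)=\frac{(4R)^R}{R!}\operatorname{Re}\{\mathsf d_l(u)e^{-\mathrm i\sum_j\gamma_j}\}.$$

Since $\bar\lambda c_l$ is real and symmetric, (6) gives

$$E_{u,\gamma}\{\lambda^\otimes(x)\zeta_l\}=\bar\lambda(x)c_l(x),\qquad|\zeta_l|\le C\delta.\tag{7}$$

*Step 4: the priors.* Under both priors, reweight the law of $(u,\gamma)$ by $(\int\lambda)^R/\int\bar\lambda$, and use the design density $\lambda/\int\lambda$. Under $\Pi_1$, draw $P\sim G$ independently. Under $\Pi_0$, draw $P$ with conditional $G$-density $1+\sum_{l\ge1}\zeta_le_l$. This is a probability density when $c$ is small.

The product $\prod_iq(z_i\mid\theta P(x_i),1/2)$ has degree at most $2R$ in the coefficients of $P$. Expand it in the basis $(e_l)$ and apply (7). The density of $Q_0$ is then $\bar\lambda/\int\bar\lambda$ times the expectation of this product at $P^x$. By (4), it equals

$$\frac{\bar\lambda(x)}{\int\bar\lambda}\,E_G\prod_iq\big(z_i\mid\theta P(x_i),\,1/2+\Delta\chi_i(x)^2\big).$$

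The density of $Q_1$ is the same expression with every $\chi_i$ replaced by one, and it is bounded below. The two densities differ by at most $C\Delta\sum_i(1-\chi_i)$. The result follows from (5). $\square$

**Proof of Theorem 2.** Extra measurements can be discarded, so we take $T=\lceil n^\tau\rceil$. The laws constructed below also belong to the models with shorter series. Constants may depend on the fixed numbers $\epsilon$ and $R$ chosen below.

*Reduction to one response.* Let $A$ and $M$ be independent fair Bernoulli variables, and let $W$ be constant. Put $X_t=(Z_t+\varsigma_t,\varsigma_t)^\top$, where $|Z_t|\le1$ and the $\varsigma_t$ are independent fair signs. If $Z_t$ has average residual variance $v\in[1/2,1]$, then Assumption 1 holds and

$$Y=g_0(v)=\operatorname{atanh}\{(1+v)^{-1/2}\}.$$

The function $g_0$ is smooth on $[1/2,1]$, with derivative bounded away from zero.

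We specify two laws for $U$ given $A=a$, and use one fixed law in the other arm. It suffices to make the data laws approach each other in total variation, while the means of $Y$ differ by at least $n^{-1/2+2\delta_0}$. The two-point testing bound then gives the theorem for $\psi$. Taking $a=1$ gives it for the direct effect.

*Reduction to cells.* In each construction there are $J$ disjoint cells of probability $\mu\le T^{-1-\epsilon}$ each. Their parameters are drawn independently across cells and subjects. Any remaining probability carries a fixed law common to both hypotheses.

After fixing a small $\epsilon>0$, choose $R\ge2$ with $nT^{1-\epsilon R}\to0$. The probability that some subject has more than $R$ points in one cell is at most $nJ(T\mu)^{R+1}\le nT^{1-\epsilon R}$.

The cell labels have the same law under both hypotheses, and the cells are independent given the labels. Let $N_c$ be the count in one cell, and let $Q_j^{(r)}$ be the mixture law of $r$ observations from it. Subadditivity of $\mathsf h^2$ gives

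$$\mathrm{TV}\le o(1)+\Big[nJ\,E\big\{1(N_c\le R)\,\mathsf h^2(Q_0^{(N_c)},Q_1^{(N_c)})\big\}\Big]^{1/2}.\tag{8}$$

*Models $\mathcal P_0,\mathcal P_1,\mathcal P_2$.* We use moment matching against a reciprocal, as in Zeng et al. (2024). Take two laws for $\lambda\in[1/2,3/2]$ with the same first $R$ moments and different values of $E(1/\lambda)$. The normalized positive and negative parts of an $(R+1)$th finite difference provide such laws.

Let the cells be cubes. Relative to the uniform law on a cell, give its left half density $\lambda$ and its right half density $2-\lambda$. Let $Z_t=\pm1$ have conditional mean $\theta\varphi/\lambda$, where $\theta\le1/4$. Here $0\le\varphi\le1$ is a fixed nonzero smooth bump, rescaled to lie inside the left half.

The joint density is $(\lambda+z\theta\varphi)/2$ on the left and $(2-\lambda)/2$ on the right. It is affine in $\lambda$. Hence $Q_0^{(r)}=Q_1^{(r)}$ for $r\le R$, and (8) tends to zero.

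Put $\Delta=J\mu\theta^2$. The average residual variance is $v=1-c\mu\theta^2\sum_{\text{cells}}\lambda^{-1}$. Thus $|v-1|\le C\Delta$, and the two means of $v$ differ by at least $c\Delta$. The means of $Y$ therefore differ by at least $c\Delta-C\Delta^2$.

With $h=1/\lceil T^{(1+\epsilon)/p}\rceil$, choose the parameters as follows.

- For $\mathcal P_0$, use all cubes of side $h$, with $\mu=h^p$ and $\theta=T^{-\alpha_0}/4$. The zero function in $\mathcal L$ has the required error.
- For $\mathcal P_2$, and for $\mathcal P_1$ when $2s\le p$, use the same cubes with $\theta=ch^s$.
- For $\mathcal P_1$ when $2s>p$, use the single cell $[0,1/2]^p$, with $\mu=T^{-1-\epsilon}$ and $\theta$ a small constant. Outside the cell, let the design be uniform and $Z_t$ a fair sign.

In every case $\Delta\to0$ and $\Delta\ge cT^{-(1+\epsilon)r_k}$. Choosing $\epsilon$ with $(1+\epsilon)\tau r_k<1/2$ completes these cases.

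*Model $\mathcal P_3$.* The cells now carry all the probability. Under hypothesis $j$, use the three-point response with variance $1/2+j\Delta$, where $\Delta=n^{-1/2}T^{\epsilon/4}$. Since $\tau r_3<1/2$, there is $\epsilon_0>0$ such that

$$\Delta\le CT^{-r_3-\epsilon_0}\tag{9}$$

for all sufficiently small $\epsilon$. The means of $Y$ differ by at least $c\Delta$, which is the required separation.

Suppose first that $s\le1$. The cells are the centers of the $J=h^{-p}$ cubes of side $h=1/\lceil T^{(2+\epsilon)/p}\rceil$. Under hypothesis 1, take $f_1=0$. Under hypothesis 0, let $f_1$ equal $\pm\sqrt\Delta$ at each center, with independent fair signs, and extend it by disjoint smooth bumps. By (9), $\sqrt\Delta=o(h^s)$ for small $\epsilon$, so $f_1\in\mathcal H^s$.

We have

$$q(z\mid\pm\sqrt\Delta,1/2)=q(z\mid0,1/2+\Delta)\pm z\sqrt\Delta/2.$$

Averaging over the sign cancels the odd powers of the last term. Hence $Q_0^{(1)}=Q_1^{(1)}$, and $\mathsf h^2(Q_0^{(r)},Q_1^{(r)})\le C\Delta^2$ for $r\le R$. Since $P(N_c\ge2)\le T^2/J^2$, the bracket in (8) is at most $Cn\Delta^2T^2/J\le CT^{-\epsilon/2}$.

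Suppose finally that $s>1$. Take the $J=h^{-p}$ cubes of side $h=1/\lceil T^{(1+\epsilon)/p}\rceil$, and let the cells be the concentric cubes of half that side. In each rescaled cell, apply Lemma 4 with

$$\theta=ch^s,\qquad \Omega^{(1-\epsilon)p/2}=T^{1+2\epsilon}.$$

Extend each $\theta P$ by a smooth cutoff supported inside its larger cube. For small $c$, the resulting function belongs to $\mathcal H^s$.

As $\epsilon\to0$, the exponent of $T$ in $\theta^2\Omega^{-1-\epsilon}$ tends to $-2(s+1)/p=-r_3$. By (9), the condition on $\Delta$ in Lemma 4 therefore holds for small $\epsilon$ and large $n$. Marginalization does not increase Hellinger distance, so the bracket in (8) is at most

$$CnJ\Delta^2T^{-1-2\epsilon}\le CT^{-\epsilon/2}\to0.\qquad\square$$
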